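\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Hh}{\dot H^{1/2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Poincar\'e Inequality with Half a Derivative]{On a Poincar\'e
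Inequality with Half a Derivative for Random Compressions and Complex
Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the compression of an arbitrary Hermitian matrix to a uniformly
random complex subspace. We prove that the variance of $\Tr f(X)$ is at most an
absolute constant times the squared $\Hh$ seminorm of $f$. The same inequality
follows for complex Gaussian sample covariance matrices with any population
covariance, and for a GUE matrix plus any deterministic Hermitian matrix. There
is no condition on the dimension or on the support of $f$, and the seminorm is
optimal.

Under boundedness assumptions we deduce the central limit theorem on all of
$\Hh$ for the first two models. We also obtain the strong Szeg\H{o} theorem on
$\Hh$ for Gaussian Hermitian matrices whose covariance is comparable to that of
the GUE. These include the block Gaussian matrices whose coefficients span the
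Hermitian matrices, and for them the Fr\'echet integral of Diaz and Mingo is a
Lebesgue integral. The proof rests on a non-asymptotic bound for a correlation
kernel in terms of a free subordination function.
\end{abstract}

\maketitle

\section{Introduction}

The strong Szeg\H{o} theorem, in the form due to Golinskii and Ibragimov
\cite{GI}, identifies the natural space of test functions for the eigenvalues
of a Haar unitary matrix. The centered linear statistic $\Tr f(U)$ has a
Gaussian limit, with convergence of exponential moments, as soon as $f$ has
half a derivative in $L^2$; see also \cite{DE}. Gaussian fluctuations have
since been established for many Hermitian ensembles, among them invariant
ensembles \cite{Joh98}, Wigner matrices \cite{LP,Shc}, sample covariance
matrices \cite{BS,NY}, and matrices with correlated entries \cite{Cha,KN,EL}.
These results ask for one or more derivatives of $f$. Johansson
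\cite[Remark~2.5]{Joh98} suggested that finiteness of the limiting variance
should be the right condition.

The same issue arises in second-order free probability \cite{MS,MSS}, where the
fluctuations of an ensemble $(X_N)_N$ are encoded by the bilinear functional
\[
\rho(f,g)=\lim_{N\to\infty}\operatorname{Cov}(\Tr f(X_N),\Tr g(X_N)).
\]
This functional is in general unbounded for the supremum norm. Diaz and Mingo
\cite{DM} built an analytic theory of $\rho$ on the Poincar\'e-type inequality
$\Var(\Tr f(X_N))\le K\|f'\|_\infty^2$. They obtained a central limit theorem
(CLT) for $C^1$ statistics, in particular of block Gaussian matrices. They also
represented $\rho(f,g)$ as a Fr\'echet integral of $f'(x)g'(y)$, and so traced
its unboundedness to one derivative in each argument.

In this paper we show that, for several basic families of complex Hermitian
matrices, half a derivative suffices, already at finite $N$. Our main result is
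the inequality
\begin{equation}\label{eq:main}
\Var(\Tr f(X))\le C_0\int_\bR\int_\bR\frac{|f(x)-f(y)|^2}{(x-y)^2}\,dx\,dy
\end{equation}
for a corner $X$ of $UBU^*$, where $U$ is a Haar unitary and $B$ is any
Hermitian matrix. The constant $C_0$ is absolute. Thus one inequality covers
the bulk, soft and hard edges, cusps and outliers, on every scale. It also
passes to limits. This gives \eqref{eq:main} for complex Gaussian sample
covariance matrices and for the GUE with an external source. Uniformity in the
source then yields exponential moment bounds for any matrix that is the sum of
a GUE matrix and an independent part satisfying a Poincar\'e inequality.

The closest earlier results concern ensembles with a semicircular limit. For
the GUE, Sosoe and Wong \cite{SW} treated bounded $\Hh$ functions supported in
the bulk, and Kopel \cite{Kop} proved the CLT under finiteness of the limiting
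variance. For Wigner matrices with a GUE component and matching moments,
\cite{SW} covers $C^{1/2+\epsilon}$, and $H^{1/2+\epsilon}$ in the bulk. Landon
and Sosoe \cite{LS} reached $H^{1/2+\epsilon}$ in the bulk for Wigner matrices
with smooth entries. Zhang \cite{Zha} proved an almost optimal CLT for Gaussian
$\beta$-ensembles with $\beta\le2$. We know of no published bound at the
exponent $1/2$ that allows arbitrary deterministic data. On the other hand,
unlike \cite{LS,Zha}, our method is confined to the complex Hermitian case.

The eigenvalues of a corner form a determinantal process. Metcalfe \cite{Met}
computed its kernel and found its bulk limit by saddle point analysis; see
\cite{Joh01} for the GUE with a source. We need an upper bound in place of
asymptotics, but we need it for every $B$, however degenerate the saddle point.
Two facts make this possible. First, the derivative of the phase is an explicit
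factor times a Cauchy transform, so there are descent curves that depend on $B$
only through the saddle point. Second, the saddle point moves along a chord-arc
curve with an absolute constant. The quasiconformal invariance of $\Hh$ then
absorbs all the singularities of the spectrum at once.

Section~\ref{sec:prelim} collects the known results that we use, and
Section~\ref{sec:results} states the main theorems. Examples are given in
Section~\ref{sec:examples}, and consequences for second-order probability
spaces in Section~\ref{sec:analytic}. The inequalities are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:remarks} records what is left open,
and the limit theorems are derived in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $\cD(f)$ for the double integral in \eqref{eq:main}, and $\Hh$ for the
space of Borel functions $f:\bR\to\bC$ with $\cD(f)<\infty$. The seminorm
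$\cD^{1/2}$ is invariant under affine changes of variable, and
$C_c^\infty(\bR)$ is dense for it. For a complex random variable,
$\Var(Z)=\E|Z-\E Z|^2$.

We let $\cH_N$ be the space of $N\times N$ Hermitian matrices with inner
product $\Tr(AB)$, and $G_N$ a standard Gaussian vector in $\cH_N$. Thus
$G_N/\sqrt N$ is the normalized GUE. A random $W\in\cH_N$ has \emph{Poincar\'e
constant} at most $L$ if $\Var(\Psi(W))\le L\,\E\|\nabla\Psi(W)\|^2$ for all
smooth real $\Psi$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may
change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The closed
disc with center $a$ and radius $R$ is $D(a,R)$.
\end{notation}

\subsection{The Correlation Kernel of a Random Compression}

Let $B\in\cH_n$ and let $U$ be an $n\times n$ Haar unitary. We call the upper
left $N\times N$ corner of $UBU^*$ a \emph{random compression} of $B$. Suppose
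for now that $B$ has simple eigenvalues $b_1,\dots,b_n$ and that $1\le N<n$.
Put
\[
k=n-N,\qquad P(a)=\prod_{j=1}^n(a-b_j).
\]

\begin{theorem}[Metcalfe {\cite[Eq.~(1.13)]{Met}}]\label{thm:metcalfe}
The eigenvalues of the random compression form a determinantal process with
kernel
\begin{equation}\label{eq:kernel}
\sK(x,y)=\sum_{j:\,b_j>x}\frac{(b_j-x)^{k-1}}{(k-1)!}\,
\frac{\partial^k}{\partial y^k}\frac{P(y)}{(y-b_j)P'(b_j)}.
\end{equation}
\end{theorem}

By Lagrange interpolation, the sum over all $j$ equals
$\partial_y^k(y-x)^{k-1}/(k-1)!=0$. Hence, if $x$ is not an eigenvalue of $B$,
then $\sK(x,y)$ is also minus the sum over $b_j<x$. This is the form used in
\cite{Met} when $y>x$. Since the number of points is fixed, we have
$\int\sK(x,y)\sK(y,x)\,dy=\sK(x,x)$. Therefore, for bounded $f$,
\begin{equation}\label{eq:detvar}
\Var(\Tr f(X))=\frac12\iint|f(x)-f(y)|^2\,\sK(x,y)\sK(y,x)\,dx\,dy.
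\end{equation}

\subsection{Subordination Functions and Chord-Arc Curves}

Let
\[
\kappa=k-\tfrac12,\qquad \Phi(a)=a-\kappa\,\frac{P(a)}{P'(a)}.
\]
The reason for using a half-integer will appear in Step~5 of the proof of
Lemma~\ref{lem:contours}. Since $P/P'$ is increasing between its real poles
$s_1,\dots,s_{n-1}$, we have
\[
\Phi(a)=q_0a+q_1+\sum_l\frac{m_l}{a-s_l},\qquad
q_0=1-\frac\kappa n>0,\quad q_1\in\bR,\quad m_l>0.
\]

\begin{theorem}[Biane \cite{Bia}]
The function
\[
v(u)=\inf\Big\{v>0:\sum_l\frac{m_l}{(u-s_l)^2+v^2}\le q_0\Big\}
\]
is continuous on $\bR$, and $\Phi$ maps the region above its graph conformally
onto the upper half-plane $\bC^+$. The inverse map $\omega$ extends to a
homeomorphism of $\bR$ onto the graph.
\end{theorem}

Up to a dilation, $\omega$ is the subordination function of a free convolution
power of the spectral measure of $B$; see \cite{BB}. Let $\cE$ be the finite
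set formed by the $b_j$ and the real critical values of $\Phi$. For
$x\in\bR\setminus\cE$ we have $\omega'(x)=1/\Phi'(\omega(x))$,
$\omega(x)\ne x$ and $P(\omega(x))\ne0$. For such $x$ we put
\[
r_x=|\omega(x)-x|,\qquad \Pi_x=|P(\omega(x))|\,r_x^{-k}.
\]

\begin{theorem}[Ahlfors \cite{Ahl}, Beurling and Ahlfors \cite{BA}]
\label{thm:ahlfors}
Let $\omega$ map $\bC^+$ conformally onto a Jordan domain of the Riemann
sphere, with $\omega(\infty)=\infty$. Suppose that $\omega([x,y])$ has length
at most $L|\omega(x)-\omega(y)|$ for all real $x<y$. Let $\lambda(x)$ be the
signed arc length from $\omega(0)$ to $\omega(x)$. Then
$\cD(f\circ\lambda^{-1})\le C_L\cD(f)$ for all continuous $f$, where $C_L$
depends only on $L$.
\end{theorem}

Indeed, $\omega$ extends to a quasiconformal map of the plane whose dilatation
is controlled by $L$ \cite{Ahl}. So $\lambda$ is quasisymmetric. By \cite{BA}
it extends quasiconformally to $\bC^+$, and hence it distorts Dirichlet
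integrals by a bounded factor. See also \cite{NS}.

\section{Variance Bounds and CLT for Linear Statistics in $\Hh$}
\label{sec:results}

For a Hermitian ensemble $(X_N)_N$ we write
\[
Z_N(f)=\Tr f(X_N)-\E\Tr f(X_N),\qquad \rho_N(f,g)=\E(Z_N(f)Z_N(g)).
\]
The assumptions of \cite{DM} are the first three below. Our subject is the
fourth.
\begin{itemize}
\item[\textbf{A0.}] For all polynomials $p$ and $q$, the sequences
$N^{-1}\E\Tr p(X_N)$ and $\rho_N(p,q)$ converge.
\item[\textbf{A1.}] For some $M>0$, $N^8\,\mathbb P(\|X_N\|>M)\to0$.
\item[\textbf{A2.}] For some $K$, $\Var(\Tr f(X_N))\le K\|f'\|_\infty^2$ for
all $N$ and all $f\in C^1(\bR)$.
\item[\textbf{A3.}] For some $K$, $\Var(\Tr f(X_N))\le K\cD(f)$ for all $N$ and
all $f\in\Hh$.
\end{itemize}
Below, $Y$ is a $p\times N$ matrix of independent standard complex Gaussians.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that
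\[
\Var(\Tr f(X))\le C_0\,\cD(f)\qquad\text{for all }f\in\Hh
\]
whenever $X$ is one of the following matrices, where the dimensions and the
deterministic Hermitian matrices $A$, $B$, $\Sigma$ are arbitrary:
\begin{itemize}
\item[$(a)$] a random compression of $B$;
\item[$(b)$] $Y^*\Sigma Y$;
\item[$(c)$] $A+tY^*Y$, with $t\in\bR$;
\item[$(d)$] $A+\sqrt t\,G_N$, with $t\ge0$.
\end{itemize}
\end{theorem}

The right-hand side is optimal up to the constant; see Example~1. The theorem
comes from the following pointwise estimate, which is the main technical result
of the paper.

\begin{theorem}\label{thm:kernel}
Let $B$ have simple eigenvalues and let $1\le N<n$. Then, for all distinct
$x,y\in\bR\setminus\cE$,
\[
|\sK(x,y)|\le C\,\frac{\Pi_y}{\Pi_x}\left(\frac1{|x-y|}
+\frac{|\omega'(x)\,\omega'(y)|^{1/2}}{|\omega(x)-\omega(y)|}\right).
\]
\end{theorem}

Note that the factor $\Pi_y/\Pi_x$ cancels in every correlation function.
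Because the constant in Theorem~\ref{thm:main}$(d)$ does not depend on $A$, we
can go beyond determinantal ensembles, and beyond second moments.

\begin{theorem}\label{thm:component}
Let $X=W+\sqrt t\,G_N$, where $t>0$ and $W$ is independent of $G_N$ with
Poincar\'e constant at most $Lt$. Then $\Var(\Tr f(X))\le C_0(1+L)\cD(f)$ for
all $f\in\Hh$. If $(1+L)\cD(f)\le1$, then
\[
\E\exp\big(c\,|\Tr f(X)-\E\Tr f(X)|\big)\le C.
\]
\end{theorem}

We turn to limit theorems. No limiting spectral distribution is assumed.

\begin{theorem}\label{thm:clt}
Fix $L\ge1$, and suppose that one of the following holds for all $N$:
\begin{itemize}
\item[$(a)$] $X_N\in\cH_N$ is a random compression of a matrix $B_N$ with
$\|B_N\|\le L$;
\item[$(b)$] $X_N=N^{-1}Y^*\Sigma_NY$, with $\|\Sigma_N\|\le L$ and $p\le LN$;
\item[$(c)$] $X_N$ is a Gaussian vector in $\cH_N$ with arbitrary mean, whose
covariance operator has spectrum in $[1/(LN),L/N]$.
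\end{itemize}
Then A3 holds and, for every real $f\in\Hh$,
\begin{equation}\label{eq:clt}
\E e^{iZ_N(f)}-e^{-\rho_N(f,f)/2}\longrightarrow0.
\end{equation}
In particular, $Z_N(f)$ converges in distribution to $\mathcal N(0,\sigma^2)$
along any subsequence on which $\rho_N(f,f)\to\sigma^2$. In case $(c)$ the
strong Szeg\H{o} theorem holds: for every complex $f\in\Hh$,
\begin{equation}\label{eq:szego}
\E e^{Z_N(f)}-e^{\rho_N(f,f)/2}\longrightarrow0.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} also has content on the scale of individual eigenvalues.
A point process is \emph{number rigid} if the number of its points in any
bounded interval is almost surely determined by the configuration outside.

\begin{corollary}
Let $\Xi$ be a locally finite point process on $\bR$ that is a limit in
distribution, for the vague topology, of affinely rescaled spectra of matrices
as in Theorem~\ref{thm:main}. Then $\Xi$ is number rigid.
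\end{corollary}

\begin{proof}
By affine invariance and Fatou's lemma,
$\Var(\sum_{x\in\Xi}f(x))\le C_0\cD(f)$ for $f\in C_c^\infty(\bR)$. A
logarithmic cutoff gives such an $f$ that equals $1$ on a given bounded
interval and has $\cD(f)$ arbitrarily small. This is the criterion of Ghosh and
Peres \cite{GP}.
\end{proof}

This contains the known cases of the sine process \cite{Gho} and the Airy
process \cite{Buf}, and it requires no knowledge of the limiting kernel.

\section{Examples of Ensembles Satisfying A3}\label{sec:examples}

\subsection{Example 1: The GUE and Wigner Matrices with a Gaussian Component}

For the normalized GUE and real $f\in C_c^\infty(\bR)$, the limiting variance
is
\[
\frac1{4\pi^2}\int_{-2}^2\int_{-2}^2\Big(\frac{f(x)-f(y)}{x-y}\Big)^2
\frac{4-xy}{\sqrt{4-x^2}\sqrt{4-y^2}}\,dx\,dy;
\]
see \cite{Joh98,SW}. Replace $f$ by $f(\cdot/\eta)$ and let $\eta\to0$. We find
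that the supremum of $\Var(\Tr f(\sqrt t\,G_N))$ over $t$ and $N$ is at least
$\cD(f)/4\pi^2$. So Theorem~\ref{thm:main} is sharp, up to the constant, for
each such $f$.

Now let $X_N=W_N+\sqrt{t/N}\,G_N$, with $t>0$ fixed and $W_N$ an independent
Hermitian Wigner matrix. Assume that the real and imaginary parts of the
entries of $\sqrt N\,W_N$ are independent and satisfy a Poincar\'e inequality.
Tensorization and Theorem~\ref{thm:component} give A3. By
Lemma~\ref{lem:transfer}, the CLT for smooth functions \cite[Theorem~1]{SW}
extends to all of $\Hh$, with no support or moment matching condition.

\subsection{Example 2: Block Gaussian Matrices with Spanning Coefficients}

Let $X_N=\sum_{j=1}^rA_j\otimes X_N^{(j)}$, where $A_j\in\cH_d$ and the
$X_N^{(j)}$ are independent normalized GUE matrices. On
$\cH_{dN}=\cH_d\otimes_\bR\cH_N$, the covariance operator of $X_N$ is
$N^{-1}S\otimes\mathrm{id}$, where $S(A)=\sum_j\Tr(A_jA)A_j$. Hence
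Theorem~\ref{thm:clt}$(c)$ applies precisely when $A_1,\dots,A_r$ span $\cH_d$,
which is the generic situation for $r\ge d^2$. For these matrices the $C^1$
theorem of \cite{DM} extends to $\Hh$, together with exponential moments. The
variances converge by Proposition~\ref{prop:structure} below.

\subsection{Example 3: Sample Covariance and Jacobi Matrices}

If $\Sigma\ge0$, the matrix $N^{-1}Y^*\Sigma Y$ has the same nonzero
eigenvalues as the sample covariance matrix
$N^{-1}\Sigma^{1/2}YY^*\Sigma^{1/2}$. Thus, for complex Gaussian data and with
centering by the mean, the CLT of Bai and Silverstein \cite{BS} holds on $\Hh$.
Taking $B$ to be a projection in Theorem~\ref{thm:main}$(a)$ gives the Jacobi
unitary ensemble.

\section{Consequences for Analytic Second-Order Probability Spaces}
\label{sec:analytic}

Under A0, A1 and A2, Diaz and Mingo \cite{DM} prove the following. For
polynomially bounded $C^1$ functions, $\rho_N(f,g)$ converges to a limit
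$\rho(f,g)$ that depends only on the restrictions to $[-M,M]$ and is continuous
on $C^1([-M,M])$. Moreover, $\rho(f,g)=\iint f'(x)g'(y)\,du(x,y)$ for a
function $u$ of bounded Fr\'echet variation. A function of bounded Fr\'echet
variation need not define a measure. Under A3, $du$ can be taken to be a
measure with a density.

\begin{proposition}\label{prop:structure}
Assume A0--A3. Then $\rho(f,g)=\lim_N\rho_N(f,g)$ exists for all $f,g\in\Hh$,
and $|\rho(f,g)|\le K\cD(f)^{1/2}\cD(g)^{1/2}$. There is
$\Gamma\in L^2([-M,M]^2)$ such that, for $f,g\in C^1([-M,M])$,
\[
\rho(f,g)=\int_{-M}^M\int_{-M}^Mf'(x)g'(y)\,\Gamma(x,y)\,dx\,dy.
\]
\end{proposition}

\begin{proof}
The forms $\rho_N$ are uniformly bounded on $\Hh$ and converge on a dense
subspace. This gives the first claim.

Let $(e_j)_{j\ge1}$ be the orthonormal cosine basis of $L^2([-M,M])$, with
$e_1$ constant. Regard $e_j$ as a function on $\bR$, and let
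$E_j(x)=\int_{-M}^xe_j$. Fix $\chi\in C_c^\infty(\bR)$ equal to $1$ on
$[-M,M]$. The map $(c_j)\mapsto\chi\sum c_jE_j$ is bounded from $\ell^2$ to
$H^1(\bR)$, and from $\ell^2$ with weights $j^{-2}$ to $L^2(\bR)$. By
interpolation, $\cD(\chi\sum c_jE_j)\le C_M\sum|c_j|^2/j$. Hence
$\rho(E_i,E_j)=R_{ij}/\sqrt{ij}$ for a bounded symmetric operator $R$ on
$\ell^2$, and
\[
\sum_{i,j}|\rho(E_i,E_j)|^2\le\sum_{i,j}|R_{ij}|^2\,\frac{i^{-2}+j^{-2}}2
\le\frac{\pi^2}6\|R\|^2.
\]
Put $\Gamma=\sum\rho(E_i,E_j)\,e_i\otimes e_j$. The formula holds when $f'$ and
$g'$ are cosine polynomials, and these are dense in $C([-M,M])$.
\end{proof}

The function $x\mapsto(z-x)^{-1}$ has $\cD=\pi^2/(\im z)^2$. Under A0--A3 the
second-order Cauchy transform of \cite{DM} therefore satisfies
\[
G_2(z,w)=\iint\frac{\Gamma(x,y)\,dx\,dy}{(z-x)^2(w-y)^2},\qquad
|G_2(z,w)|\le\frac{\pi^2K}{|\im z\,\im w|}.
\]

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:kernel}, and
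\ref{thm:component}}\label{sec:proofs}

Until the proof of Theorem~\ref{thm:main}, $B$ has simple eigenvalues and
$1\le N<n$.

\subsection{The Curve of Saddle Points}

\begin{lemma}\label{lem:chordarc}
For all real $x<y$, the arc $\omega([x,y])$ has length at most
$C|\omega(x)-\omega(y)|$.
\end{lemma}

\begin{proof}
The set $\{v>0\}$ is a finite union of intervals. On it,
$\sum_lm_l/D_l=q_0$, where $D_l(u)=(u-s_l)^2+v(u)^2$. Differentiating twice
gives
\[
\big(2+(v^2)''\big)\sum_l\frac{m_l}{D_l^2}=2\sum_l\frac{m_l(D_l')^2}{D_l^3}\ge0.
\]
So $vv''\ge-1-v'^2$, and
\[
(v\arctan v')'\ge v'\arctan v'-1\ge\tfrac\pi4|v'|-2.
\]
Write $\omega(x)=u_1+iv_1$, $\omega(y)=u_2+iv_2$ and
$d=|\omega(x)-\omega(y)|$. The function $v\arctan v'$ tends to $0$ where $v$
does. Integrating the last inequality, we find that the arc has length at most
$C(|u_1-u_2|+v_1+v_2)$. This is at most $Cd$ unless $d\le\epsilon v_1$, where
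$\epsilon$ is a small absolute constant that we now choose.

Suppose that $d\le\epsilon v_1$. Comparing poles, we get
\[
\Phi(a)-x=(a-\omega(x))(a-\overline{\omega(x)})\,g(a),\qquad
g(a)=\sum_l\frac{m_l}{|s_l-\omega(x)|^2}\,\frac1{a-s_l}.
\]
Here $|g'(a)|\le|g(a)|/\im a$ on $\bC^+$. So, for small $\epsilon$, we have
$|\Phi'/\Phi'(\omega(x))-1|\le1/2$ on $D(\omega(x),10\epsilon v_1)$. In
particular $|x-y|\le\frac32|\Phi'(\omega(x))|\,d$. While the arc stays in this
disc, its speed is at most $2/|\Phi'(\omega(x))|$. Hence it never leaves the
disc, and its length is at most $3d$.
\end{proof}

The inequality $(v^2)''\ge-2$ expresses that $\omega(\bC^+)$ is hyperbolically
convex. Length bounds for such domains go back to Brown Flinn \cite{BF}.

\subsection{A Double Integral with No Singularity}

The usual double contour integral for $\sK$ has a pole on the diagonal. We
remove it by an integration by parts, as in the derivation of
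Christoffel--Darboux formulas. The two contours can then be chosen
independently. Say that a cycle avoiding the $b_j$ \emph{separates at $x$} if
it has winding number $1$ about the $b_j$ on one side of $x$, and $0$ about the
others.

\begin{lemma}\label{lem:cd}
Let $x,y\in\bR\setminus\cE$. Put $q(a)=(a-x)(a-y)$, $\cL g=qg'+\frac12q'g$, and
\begin{gather*}
F(\alpha)=\frac{P(\alpha)}{(\alpha-y)^{k+1}},\qquad
H(\beta)=\frac{(\beta-x)^{k-1}}{P(\beta)},\\
J(\alpha,\beta)=\frac{k(x-y)F(\alpha)H(\beta)-\cL F(\alpha)\,H(\beta)
-F(\alpha)\,\cL H(\beta)}{\alpha-\beta}.
\end{gather*}
Then $J$ is holomorphic for $\alpha\ne y$ and $\beta\notin\{b_1,\dots,b_n\}$.
If $\cC^+$ winds once about $y$ and $\cC^-$ separates at $x$, then
\[
|x-y|\,|\sK(x,y)|=\frac1{4\pi^2}
\left|\oint_{\cC^-}\oint_{\cC^+}J(\alpha,\beta)\,d\alpha\,d\beta\right|.
\]
\end{lemma}

\begin{proof}
Since $qFH=((a-x)/(a-y))^k$, we have
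$\cL F\cdot H+F\cdot\cL H=(qFH)'=k(x-y)FH$. So the numerator of $J$ vanishes on
the diagonal, and $J$ is holomorphic. We may therefore take for $\cC^\pm$ small
disjoint circles about $y$ and about the relevant $b_j$. By \eqref{eq:kernel},
the remark after it, and Cauchy's formula,
\[
\sK(x,y)=\pm\frac k{(2\pi i)^2}\oint\oint
\frac{F(\alpha)H(\beta)}{\alpha-\beta}\,d\alpha\,d\beta.
\]
After integration by parts, the two terms of $J$ containing $\cL$ give, up to
sign, the integral of $F(\alpha)H(\beta)$ against
\[
\frac{q(\alpha)-q(\beta)}{(\alpha-\beta)^2}
-\frac{q'(\alpha)+q'(\beta)}{2(\alpha-\beta)}.
\]
This vanishes because $q$ is quadratic.
\end{proof}

\subsection{Uniform Descent Contours}

For $x\in\bR\setminus\cE$ put
\[
Q_x(a)=\frac{P(a)}{\Pi_x\,(a-x)^k},\qquad
w_x(a)=1+\frac{r_x}{|a-x|},
\]
and let $d_x(a)$ be the distance from $a$ to
$\{\omega(x),\overline{\omega(x)}\}$.

\begin{lemma}\label{lem:contours}
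There is an absolute constant $c_*\in(0,1/2]$ with the following property. For
each $x\in\bR\setminus\cE$ there are a number $\delta_x\in(0,1]$ and cycles
$\cC_x^\pm$ avoiding $x$, with $\cC_x^+$ winding once about $x$ and $\cC_x^-$
separating at $x$, such that
\[
k\delta_x^2\le C|\omega'(x)|,\qquad
\int_{\cC_x^\pm}m_x^\pm(a)\,w_x(a)\,\frac{|da|}{|a-x|}\le C\delta_x.
\]
Here $m_x^\pm(a)$ is the supremum of $|Q_x|^{\pm1}$ on $D(a,R_x(a))$, where
\[
R_x(a)=c_*\min\{|a-x|,\ \delta_xr_x+d_x(a)\}.
\]
\end{lemma}

\begin{proof}
After a real affine change of variable, possibly reversing orientation, we may
assume that $x=0$ and $\omega(x)=e^{i\theta}$ with $0\le\theta\le\pi/2$. We use
the coordinate $a=e^z$, $z=s+i\phi$, and the strip $\bS=\{0<\phi<\pi\}$. Let
\[
V(z)=\log\left|\frac{P(e^z)}{P(e^{i\theta})}\right|-\kappa s,
\qquad\text{so that}\qquad |Q_x(e^z)|=e^{V(z)-s/2}.
\]
The function $V$ is symmetric in both boundary lines of $\bS$, and
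$V(i\theta)=0$. We shall construct $\delta=\delta_x$ and systems of paths
$\cP^\pm$ in $\overline\bS$ such that
\begin{equation}\label{eq:goal}
\int_{\cP^\pm}e^{|s|/2}\sup_{\Delta(z)}e^{\pm V}\,|dz|\le C\delta,\qquad
\Delta(z)=D\big(z,c\min\{1,\delta+|z-i\theta|\}\big).
\end{equation}
The cycles $\cC_x^\pm$ will consist of $\exp(\cP^\pm)$ and its complex
conjugate. This suffices because, for $z\in\overline\bS$,
\[
|a|\min\{1,\delta+|z-i\theta|\}\asymp\min\{|a|,\delta+|a-e^{i\theta}|\}.
\]
We call the contribution of a piece of path to \eqref{eq:goal} its \emph{cost}.

\smallskip
\emph{Step 1: factorization of the phase.}
In $\bS$, the function $V$ is the real part of a primitive of
\[
T(z)=\frac{aP'(a)}{P(a)}-\kappa=\frac{P'(a)}{P(a)}\,\Phi(a).
\]
We have $T(i\theta)=0$ and $T'(i\theta)=\kappa\Phi'(e^{i\theta})$. Let
\[
h(z)=\cosh z-\cos\theta=2\sinh\frac{z-i\theta}2\,\sinh\frac{z+i\theta}2.
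\]
Then $T/h$ is a rational function of $a$ that vanishes at infinity. Computing
its residues, we get
\begin{equation}\label{eq:factor}
T=h\gamma,\qquad
\gamma(z)=\sum_j\frac{2b_j^2}{|b_j-e^{i\theta}|^2}\,\frac1{a-b_j}
+\frac{m_0}{a-1}.
\end{equation}
Here $m_0=0$ if $\theta>0$, and $m_0=2\kappa\Phi'(1)$ if $\theta=0$. In the
latter case $v(1)=0$, so $\Phi'(1)\ge0$. Thus all residues are nonnegative.
Comparing term by term, we obtain in $\bS$
\begin{equation}\label{eq:harnack}
\im\gamma<0,\qquad |\gamma'|\le\frac{|\im\gamma|}{\sin\phi}.
\end{equation}
In particular, $\tan(\phi/2)|\gamma(s+i\phi)|$ is nondecreasing in $\phi$, and
$\cot(\phi/2)|\gamma(s+i\phi)|$ is nonincreasing. In $\overline\bS$ we also
have
\begin{equation}\label{eq:h}
\begin{aligned}
|h(z)|&\asymp|z-i\theta|\,(\theta+|z-i\theta|)&&\text{if }|s|\le100,\\
|h(z)|&\asymp e^{|s|}&&\text{if }|s|\ge1.
\end{aligned}
\end{equation}

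Near $\partial\bS$ we only need an upper bound for $V$. We have
\[
\partial_\phi V=\re h\,|\im\gamma|-\im h\,\re\gamma.
\]
Let $|s|\le1$ and $0<\phi\le\phi_1\le1$. At the point $s+i\phi$ we have
$|\im h|\le2|s|\phi$, $\re h\ge-\phi^2\mathbf 1_{\phi>\theta}$, and
$\phi|\gamma|\le2\phi_1|\gamma(s+i\phi_1)|$. Hence
\begin{equation}\label{eq:bottom}
V(s+i\phi)\le V(s+i\phi_1)
+4\big(|s|+\phi_1\mathbf 1_{\phi_1>\theta}\big)\phi_1^2\,|\gamma(s+i\phi_1)|.
\end{equation}
Near the upper boundary $\re h\le0$, and the same argument gives
\begin{equation}\label{eq:top}
V(s+i\pi-i\phi)\le V(s+i\pi-i\phi_1)+4|s|\phi_1^2\,|\gamma(s+i\pi-i\phi_1)|.
\end{equation}

\smallskip
\emph{Step 2: the width of the saddle.}
For $0<t\le1$ let $\psi(t)=t\,|T(i\theta+it)|$. By \eqref{eq:h},
$\psi(t)/t^2$ is comparable to the nondecreasing function
$\tan(\frac{\theta+t}2)|\gamma(i\theta+it)|$. Also
$\psi(t)/t^2\to\kappa/|\omega'(x)|$ as $t\to0$. Let $\delta$ be the first
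$t\le1$ with $\psi(t)=1$, and let $\delta=1$ if there is none. Then
$\psi(\delta)\le1$, so $k\delta^2\le C|\omega'(x)|$. Moreover,
\begin{equation}\label{eq:psi}
\psi(t)\ge c(t/\delta)^2-1\qquad(0<t\le1).
\end{equation}
Consider the convex sets
\[
\Lambda_t=\{z\in\bS:|z-i\theta|\le100t,\ \dist(z,\partial\bS)\ge t/100\}.
\]
By \eqref{eq:harnack}, $|\gamma|\asymp|\gamma(i\theta+it)|$ on $\Lambda_t$. So
$t|T(z)|\le C\psi(t)$ there, and $t|T(z)|\asymp\psi(t)$ if also
$|z-i\theta|\asymp t$. Since
$|V(i\theta+i\delta)|\le\int_0^\delta\psi(t)\,dt/t\le C$, we conclude that
\begin{equation}\label{eq:center}
|V|\le C\quad\text{on }\Lambda_\delta.
\end{equation}

\smallskip
\emph{Step 3: four arcs.}
Let $\zeta(z)=\sinh z-z\cos\theta$, so that $\zeta'=h$. Put $\eta=1/32$ and
$\ell=\ell(t)=\min\{t,1\}$. The following arcs start at $i\theta$ and lie in
the set $\re\zeta=0$:
\begin{align*}
&\text{up:}&z_0(t)&=i\theta+it,&&0<t\le\pi-\theta-\eta;\\
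&\text{down:}&z_0(t)&=i\theta-it,&&0<t\le(1-\eta)\theta;\\
&\text{right, left:}&z_0(t)&=\pm t+i\phi(t),&&t>0.
\end{align*}
Here $\phi(t)\in(0,\pi/2]$ is defined by $\cos\phi(t)=t\cos\theta/\sinh t$. It
satisfies $\sin\phi(t)\ge\ell/2$ and $|\phi'(t)|\le1$.

Let $\sigma=-1$ on the two vertical arcs and $\sigma=1$ on the other two. Then
$\sigma\im\zeta(z_0(t))$ is increasing. On the vertical arcs this follows from
$\im\zeta=\sin\phi-\phi\cos\theta$. On the others, $\im\zeta$ is monotone
because $h\ne0$, and it tends to $+\infty$. Along each arc
$dV=\re(\gamma\,d\zeta)=|\im\gamma|\,d\im\zeta$. Therefore
\begin{equation}\label{eq:monotone}
\sigma\frac d{dt}V(z_0(t))\ge|h(z_0(t))|\,|\im\gamma(z_0(t))|,
\qquad \sigma V(z_0(t))\ge0.
\end{equation}

This gives little decay when $\gamma$ is nearly real. We therefore push each
arc along the gradient of $\sigma V$. For a small absolute constant $\epsilon$,
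let
\[
z(t)=z_0(t)+\sigma\epsilon\ell\,\frac{\overline{T(z_0(t))}}{|T(z_0(t))|},
\qquad D_t=D(z(t),\epsilon\ell/4).
\]
The point $z_0(t)$ is at distance at least $\ell/32$ from $\partial\bS$ and
from $i\theta$. By \eqref{eq:harnack} and the product formula for $h$, we have
$|T'/T|\le C/\ell$ on $D(z_0(t),\ell/64)$. It follows that $|z'(t)|\le C$. If
$\epsilon$ is small enough, Taylor's formula gives
\begin{equation}\label{eq:gain}
\sigma V\ge\sigma V(z_0(t))+\tfrac12\epsilon\ell\,|T(z_0(t))|
\quad\text{on }D_t.
\end{equation}
For $t\le\pi$ we have $z_0(t)\in\Lambda_\ell$ and
$\ell|T(z_0(t))|\asymp\psi(\ell)$. By \eqref{eq:psi},
\begin{equation}\label{eq:gauss}
\sigma V\ge c(t/\delta)^2-C\quad\text{on }D_t,\qquad t\le\pi.
\end{equation}
We use the pushed arcs only for $t\ge\delta/2$. There
$\Delta(z(t))\subset D_t$, provided the constant in the definition of $\Delta$
is small. Their parts with $t\le\pi$ then cost at most $C\delta$. By
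\eqref{eq:center}, so does a segment joining two of the initial points
$z(\delta/2)$.

\smallskip
\emph{Step 4: the path $\cP^+$.}
Suppose first that $\theta>2\delta$. Join the pushed up and down arcs by a
segment, and continue them from their endpoints to $\partial\bS$ by vertical
segments.

Let $t$ be the last parameter of the down arc. On $D_t$ we have
$|s|\le2\epsilon\ell$, $\phi\le2\eta\theta$ and
$|\gamma|\le2|\gamma(z_0(t))|$. Also $|h(z_0(t))|\ge\theta^2/4$. So the error
term in \eqref{eq:bottom}, started from any point of $D_t$, is at most
\[
256\,\eta^2\epsilon\ell\,|T(z_0(t))|=\tfrac14\epsilon\ell\,|T(z_0(t))|.
\]
This is half of the gain in \eqref{eq:gain}. Hence \eqref{eq:gauss} holds, with
other constants, everywhere vertically below $D_t$, and by symmetry on the
mirror image of this region. The vertical segment therefore costs at most
$Cte^{-c(t/\delta)^2}\le C\delta$. The upper segment is handled in the same
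way, using \eqref{eq:top} with $\phi_1\le2\eta$ and $|h(z_0(t))|\ge1/4$.

If $\theta\le2\delta$, we discard the down arc and drop a vertical segment from
the initial point of the pushed up arc to $\bR$. For $|s|\le\delta$ we have
$\delta^3|\gamma(s+i\delta)|\le C\psi(\delta)\le C$. By \eqref{eq:center}, and
\eqref{eq:bottom} with $\phi_1=\delta$, we get $V\le C$ for $|s|\le\delta$ and
$|\phi|\le\theta+\delta$. So this segment also costs at most $C\delta$.

In both cases $\cP^+$ joins the two boundary lines of $\bS$. Thus $\cC_x^+$
winds once about $0$.

\smallskip
\emph{Step 5: the paths $\cP^-$.}
Join the pushed left and right arcs by a segment. It remains to treat the range
$t\ge1$ on each of them. Fix one, with its sign $\pm$, and put
\[
V_0(t)=V(z_0(t)),\qquad g(t)=|\gamma(z_0(t))|,\qquad
\tau(t)=|T(z_0(t))|\asymp e^tg(t).
\]
By \eqref{eq:harnack}, $\tau(t)$ is comparable to the nondecreasing function
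$e^t|\gamma(\pm t+i\pi/2)|$. By \eqref{eq:harnack} and \eqref{eq:monotone},
$e^t|g'(t)|\le CV_0'(t)$. Integration by parts now gives, for $1\le t_1\le t$,
\[
c(t-t_1)\tau(t_1)\le\int_{t_1}^te^{\xi}g(\xi)\,d\xi
\le C\big(\tau(t)+V_0(t)-V_0(t_1)\big).
\]
Together with \eqref{eq:gain}, this yields an absolute $c_1>0$ such that
\[
V\ge V_0(t_1)+c_1(1+t-t_1)\,\tau(t_1)\quad\text{on }D_t.
\]
From now on, let $t_1\in[1,\infty]$ be the first $t\ge1$ with
$c_1\tau(t)\ge1$. If $t_1$ is finite, the part $t\ge t_1$ costs at most
\begin{equation}\label{eq:tail}
C\exp\big(t_1/2-V_0(t_1)-c_1\tau(t_1)\big).
\end{equation}
Recall that $\tau(1)\asymp\psi(1)\ge c\delta^{-2}-1$. If $t_1=1$, it follows
that \eqref{eq:tail} is at most $C\delta$. If $t_1>1$, it follows that
$\delta\ge c$, so we only need to make the cost bounded.

Assume that $t_1>1$, and let $1\le t<t_1$. In \eqref{eq:factor}, each $b_j$
with $0\le\pm\log|b_j|\le t$ contributes at least $ce^{-t}$ to
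$|\im\gamma(z_0(t))|$. As $\tau(t)\le C$, there are at most $C$ such indices.
So the points $\pm\log|b_j|$ cut $(1,t_1)$ into at most $C$ intervals.

Let $(t',t'')$ be one of them, and let $t'+1\le t\le t''-1$. The distance from
$a$ to any pole in \eqref{eq:factor} varies by a bounded factor on the circle
$|a|=e^{\pm t}$. Hence
$|\gamma(z)-\gamma(z_0(t))|\le C|\im\gamma(z_0(t))|$ on the whole line
$s=\pm t$, and so $|T|\le C$ there. Thus $V$ differs on this line by at most
$C$ from its mean over a period. By Jensen's formula, this mean is an affine
function of $s$ with slope
\[
\#\{j:|b_j|<e^s\}-\kappa\in\mathbb Z+\tfrac12.
\]
The slope has modulus at least $1/2$, and $V_0$ is increasing. Summing over the
intervals, we get
\begin{equation}\label{eq:half}
V_0(t)\ge t/2-C\qquad\text{for all finite }t\in[1,t_1].
\end{equation}
In particular, \eqref{eq:tail} is bounded.

For each interval with $t''-t'>4$, delete the part $t'+2<t<t''-2$ of the arc.
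Then drop vertical segments to $\bR$ from $z(t'+2)$ and, if $t''<\infty$, from
$z(t''-2)$. Near these segments $|T|\le C$, so each has bounded cost by
\eqref{eq:half}. What is left of the range $[1,t_1]$ has bounded length. It has
bounded cost by \eqref{eq:gain} and \eqref{eq:half}.

Finally, whenever $t_1<\infty$, stop the arc at a large $t$ beyond all the
points $\pm\log|b_j|$, and drop a vertical segment to $\bR$. The function $T$
is bounded as $|s|\to\infty$, so the cost of this segment tends to $0$ as
$t\to\infty$.

The resulting paths and their mirror images form a cycle in $|\phi|<\pi$.
Suitably oriented, it winds once about each point $\log b_j$ with $b_j>0$,
since no deleted range contains such a point. Its exponential avoids the
negative half-line, and so it separates at $0$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[\bf Proof of Theorem~\ref{thm:kernel}]
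We apply Lemma~\ref{lem:cd} with the cycles $\cC_y^+$ and $\cC_x^-$. Fix
$\alpha\in\cC_y^+$ and $\beta\in\cC_x^-$, and write
\begin{gather*}
R=R_y(\alpha),\qquad R'=R_x(\beta),\qquad S=R+R'+|\alpha-\beta|,\\
m=m_y^+(\alpha)\,m_x^-(\beta)\,\Pi_y/\Pi_x.
\end{gather*}
We have $F(a)=\Pi_yQ_y(a)/(a-y)$ and $H(a)=1/(\Pi_xQ_x(a)(a-x))$. So, on the
bidisc $D(\alpha,R/2)\times D(\beta,R'/2)$,
\[
|F||H|\le\frac{Cm}{|\alpha-y||\beta-x|}.
\]
On the first disc, $|q|\le C|\alpha-y|(S+|\beta-x|)$ and
$|q'|\le C(|\alpha-y|+S+|\beta-x|)$. Also $R\le\min\{S,|\alpha-y|\}$ and
$R'\le\min\{S,|\beta-x|\}$. Cauchy's estimate for $F'$ gives
\[
|\cL F||H|\le Cm\,\frac{S+|\beta-x|}{R\,|\beta-x|}\le\frac{CmS}{RR'}.
\]
By symmetry, the same bound holds for $|F||\cL H|$.

Next, $S|J(\alpha,\beta)|$ is at most $C$ times the supremum of the numerator
of $J$ on the bidisc. To see this, suppose that $R\ge R'$. The claim is clear
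if $|\alpha-\beta|\ge R/4$. Otherwise, apply the maximum principle to
$J(\cdot,\beta)$ on $D(\alpha,R/2)$. The case $R'\ge R$ is symmetric. Therefore
\begin{equation}\label{eq:J}
|J(\alpha,\beta)|\le Cm\left(\frac{k|x-y|}{S\,|\alpha-y||\beta-x|}
+\frac1{RR'}\right).
\end{equation}
The triangle inequality gives $\big|d_x(a)-|a-x|\big|\le r_x$. It follows that
\[
R_x(a)\ge c_*\delta_x|a-x|,\qquad c_*d_x(a)\le w_x(a)R_x(a).
\]
Since $\omega(x)$ and $\omega(y)$ lie in the closed upper half-plane,
\[
|\omega(x)-\omega(y)|\le d_y(\alpha)+|\alpha-\beta|+d_x(\beta)
\le C\,w_y(\alpha)w_x(\beta)\,S.
\]
Inserting these bounds in \eqref{eq:J}, we obtain
\[
|J(\alpha,\beta)|\le C\,\frac{m\,w_y(\alpha)w_x(\beta)}{|\alpha-y||\beta-x|}
\left(\frac{k|x-y|}{|\omega(x)-\omega(y)|}+\frac1{\delta_x\delta_y}\right).
\]
By Lemmas~\ref{lem:cd} and \ref{lem:contours},
\[
|\sK(x,y)|\le C\,\frac{\Pi_y}{\Pi_x}
\left(\frac{k\delta_x\delta_y}{|\omega(x)-\omega(y)|}+\frac1{|x-y|}\right).
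\]
Finally, $k\delta_x\delta_y\le C|\omega'(x)\omega'(y)|^{1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We first take $f$ bounded and continuous, so that the inequality is preserved
under convergence in distribution of the eigenvalues.

$(a)$ We may assume that $N<n$ and, by continuity, that $B$ has simple
eigenvalues. Let $\lambda(x)=\int_0^x|\omega'|$. Theorem~\ref{thm:kernel} and
Lemma~\ref{lem:chordarc} give, almost everywhere,
\[
|\sK(x,y)\sK(y,x)|\le\frac C{(x-y)^2}
+\frac{C\,\lambda'(x)\lambda'(y)}{(\lambda(x)-\lambda(y))^2}.
\]
By \eqref{eq:detvar}, the variance is at most
$C\cD(f)+C\cD(f\circ\lambda^{-1})$. Lemma~\ref{lem:chordarc} and
Theorem~\ref{thm:ahlfors} bound this by $C_0\cD(f)$.

$(b)$ Let $B=m\Sigma\oplus0_m$, and let $\tilde Y$ be $Y$ with $m$ further
Gaussian rows. The matrix $\tilde Y(\tilde Y^*\tilde Y)^{-1/2}$ is distributed
as $N$ columns of a Haar unitary. So
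\[
(\tilde Y^*\tilde Y/m)^{-1/2}\,Y^*\Sigma Y\,(\tilde Y^*\tilde Y/m)^{-1/2}
\]
is a random compression of $B$. It tends to $Y^*\Sigma Y$ as $m\to\infty$.

$(c)$ Let $B=A\oplus mtI_m$ with $m\ge p$. Let $\tilde Y$ consist of $Y^*$ on
top of an independent $m\times p$ Gaussian matrix $Y_1$. Compress $B$ to the
orthogonal complement of the range of $\tilde Y$, which is a uniformly random
subspace. By Jacobi's identity for complementary minors, the characteristic
polynomial of the compression is proportional to
$\det(z-B)\det(\tilde Y^*(z-B)^{-1}\tilde Y)$, and hence to
\[
(z-mt)^{m-p}\det\big(z-A+(z-mt)\,Y^*(Y_1^*Y_1)^{-1}Y\big).
\]
The roots of the first factor are deterministic and do not affect the variance.
The second factor has degree $N$ and tends to $\det(z-A-tY^*Y)$ as
$m\to\infty$.

$(d)$ As $p\to\infty$, the matrix $A-\sqrt{tp}\,I+\sqrt{t/p}\;Y^*Y$ converges
in distribution to $A+\sqrt t\,G_N$.

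Now let $f\in\Hh$ be arbitrary. Truncation and mollification give bounded
continuous functions $f_j\to f$ almost everywhere, with $\cD(f_j)\le\cD(f)$. In
each model, $X$ is a real-analytic function on a connected manifold carrying a
smooth probability density. Off a null set, the eigenvalues are locally
analytic. Each local branch either has nonzero gradient almost everywhere or
equals a constant $b$. In the second case $\det(b-X)$ vanishes identically, and
$b$ has almost surely constant multiplicity. So, apart from finitely many
deterministic eigenvalues, the spectrum almost surely avoids any given Lebesgue
null set. If $X'$ is an independent copy of $X$, it follows that
\[
\Tr f_j(X)-\Tr f_j(X')\to\Tr f(X)-\Tr f(X')\quad\text{almost surely}.
\]
Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:component}]
We may assume that $f$ is real. The function
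$\Psi(A)=\E\Tr f(A+\sqrt t\,G_N)$ is smooth, and
\[
\sqrt t\,\nabla\Psi(A)=\E\big[G_N\,\big(\Tr f(A+\sqrt t\,G_N)-\Psi(A)\big)\big].
\]
By Bessel's inequality and Theorem~\ref{thm:main}$(d)$,
\begin{equation}\label{eq:lip}
t\,\|\nabla\Psi(A)\|^2\le C_0\cD(f)\qquad\text{for every }A\in\cH_N.
\end{equation}
This step is the reverse Poincar\'e inequality for the heat semigroup
\cite{BGL}. Hence $\Var(\Psi(W))\le C_0L\cD(f)$. Adding the conditional
variance given $W$ proves the first claim.

Suppose now that $(1+L)\cD(f)\le1$. Under a Poincar\'e inequality, Lipschitz
functions are exponentially integrable \cite[\S4.4]{BGL}. So \eqref{eq:lip}
gives $\E\exp(c|\Psi(W)-\E\Psi(W)|)\le C$.

Next fix $W=A$, and realize $\sqrt t\,G_N$ as the value at time $t$ of a
Brownian motion in $\cH_N$ with filtration $(\mathcal F_s)$. The martingale
$\mathcal M_s=\E[\Tr f(X)\mid\mathcal F_s]$ is continuous. By the strong Markov
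property and Theorem~\ref{thm:main}$(d)$,
\[
\E\big[(\mathcal M_t-\mathcal M_\tau)^2\mid\mathcal F_\tau\big]\le C_0
\]
for every stopping time $\tau\le t$. Thus $\mathcal M$ has BMO norm at most
$\sqrt{C_0}$. The John--Nirenberg inequality \cite[Theorem~2.1]{Kaz} gives
$\E\exp(c|\mathcal M_t-\Psi(A)|)\le2$, uniformly in $A$. Combining the two
exponential bounds proves the second claim.
\end{proof}

\section{Summary and Open Questions}\label{sec:remarks}

For random compressions and three of their limits, we replaced the
Poincar\'e-type inequality of \cite{DM} by a scale-invariant one with an
absolute constant (Theorem~\ref{thm:main}). We extended it, with exponential
moments, to matrices with a GUE component (Theorem~\ref{thm:component}). From
these bounds we derived limit theorems on $\Hh$ (Theorem~\ref{thm:clt}) and a
density for the second-order distribution (Proposition~\ref{prop:structure}).

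Two of the examples in \cite{DM} are not covered by our proof, which needs a
determinantal structure, at least conditionally.

\medskip
\noindent{\bf Q1.} Does A3 hold for block Gaussian matrices whose coefficients
do not span $\cH_d$?

\medskip
\noindent{\bf Q2.} Does \eqref{eq:main} hold for $A+UBU^*$, with an absolute
constant?

\medskip
Theorem~\ref{thm:main}$(a)$ is the limiting case of Q2 in which one summand is
a large multiple of a projection. We have made no attempt to find the best
value of $C_0$.

\appendix
\section{Proof of Theorem~\ref{thm:clt}}

The following approximation argument is standard; compare
\cite[Lemma~2.1]{SW}.

\begin{lemma}\label{lem:transfer}
Under A3, the set of real $f\in\Hh$ satisfying \eqref{eq:clt} is closed for the
seminorm $\cD^{1/2}$.
\end{lemma}

\begin{proof}
Replacing $f$ by $g$ changes each term in \eqref{eq:clt} by at most
$\rho_N(f-g,f-g)^{1/2}\le(K\cD(f-g))^{1/2}$, uniformly in $N$.
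\end{proof}

Assumption A3 is unchanged when $X_N$ is replaced by $(X_N-E_N)/\eta_N$. So,
under A3, the lemma also extends any mesoscopic CLT from $C_c^\infty(\bR)$ to
$\Hh$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In cases $(a)$ and $(b)$, A3 is Theorem~\ref{thm:main}. In case $(c)$, write
$X_N=W_N+\sqrt t\,G_N$ with $t=1/(LN)$, where $W_N$ is an independent Gaussian
vector. Its Poincar\'e constant is at most $L/N=L^2t$, so
Theorem~\ref{thm:component} applies. By Lemma~\ref{lem:transfer}, it suffices
to prove \eqref{eq:clt} for a dense set of functions.

In case $(a)$ the spectrum lies in $[-L,L]$, and the functions that agree with
a polynomial on this interval are dense. Let $\pi_N$ be the projection onto the
first $N$ coordinates. Every subsequence has a further subsequence along which
the spectral measures of $B_N$ and $\pi_N$ converge. Along it, the pair
$(\pi_N,UB_NU^*)$ has a second-order limit distribution \cite{MSS}. That is,
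covariances of traces of polynomials in the pair converge, and their higher
cumulants tend to $0$. This gives \eqref{eq:clt} for polynomials.

In cases $(b)$ and $(c)$, let $f\in C_c^\infty(\bR)$ be real and put
$\sigma_N^2=\rho_N(f,f)$. We use Chatterjee's inequality
\cite[Theorem~2.2]{Cha}. For a $C^2$ function $\Psi$ of a standard Gaussian
vector, with finite fourth moment and variance $\sigma^2$, it bounds the total
variation distance to the normal law of the same mean and variance by
\[
2\sqrt5\,\sigma^{-2}\,(\E\|\nabla\Psi\|^4)^{1/4}\,
(\E\|\nabla^2\Psi\|_{\mathrm{op}}^4)^{1/4}.
\]
On $\cH_N$, the gradient of $\Tr f$ has norm at most $\sqrt N\|f'\|_\infty$,
and its Hessian has operator norm at most $\|f''\|_\infty$. By the chain rule,
the last two factors are $O(1)$ and $O(1/N)$. In case $(b)$ this uses that
$\|Y\|/\sqrt N$ has bounded moments. So the left side of \eqref{eq:clt} is
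$O(1/(N\sigma_N^2))$. Its modulus is also at most $\sigma_N^2$, and hence it
tends to $0$.

To prove \eqref{eq:szego}, write $f=f_1+f_2$ with $f_1\in C_c^\infty(\bR)$ and
$\cD(f_2)$ small. Gaussian concentration gives
$\sup_N\E e^{4|Z_N(f_1)|}<\infty$, and Theorem~\ref{thm:component} gives the
same for $f_2$. Thus $\sup_N\E e^{2|Z_N(f)|}<\infty$, and the variables
$e^{Z_N(f)}$ are uniformly integrable. Every subsequence has a further
subsequence along which the covariance matrix of $(Z_N(\re f),Z_N(\im f))$
converges. By \eqref{eq:clt}, this vector then has a Gaussian limit, and
\eqref{eq:szego} follows.
\end{proof}

\end{document}
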